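# The Price of Myopia in Network Restricted Payoff Maximization: Identical Payoffs on Grids and Abelian Cayley Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network restricted payoff maximization (NRPM) steers a stratified population toward the best state that is one hop away. We ask how much social utility it loses against a planner who looks ahead. We assume that all nodes share one strictly concave payoff, whose density is concave in the logarithm of the load. This covers quadratic payoffs. We also assume that the network has a neighborhood growth property, which we verify for rectangular grids and abelian Cayley graphs. We show that, from every initial state, $k$ rounds of NRPM collect at least the fraction $k/(2k-1)$ of the best gain attainable in $k$ rounds. In continuous time, the worst ratio of the gain of NRPM to that of the optimal control with the same horizon $\tau$ is $\frac12+O(\tau^{-1/3})$. The guarantees do not depend on the size, degree or dimension of the network. Cayley graphs of $\mathbb Z_2^d$ with logarithmic payoff densities show that both constants are sharp over this class. The main tool is an equivalence between diminishing returns to mobility and a weighted Plünnecke inequality.

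## I. Introduction

A population that moves on a network can be inefficient because its agents do not coordinate, or because they do not plan. Mandal and Tallapragada [1] introduced a dynamics, NRPM, that has only the second defect. A coordinator knows the whole state and directs every agent, but considers only moves of one hop. In this paper, we compare this coordinator with one who has the same powers and optimizes the state at a given deadline.

### A. Literature Survey

Population games are treated in [3]. Reference [1] defines NRPM and proves that it converges to the set of Nash equilibria, and [2] bounds its steady state utility. Neither compares it with an optimal policy at a finite time. For identical payoffs, one step of NRPM is a balanced load allocation in the sense of Fujishige [4] and Hajek [5].

For monotone submodular maximization under a cardinality constraint, the greedy rule has the sharp guarantee $1-1/e$ [6]. That argument uses the fact that a greedy step never removes an option, whereas a step of NRPM can move agents away from where they will be needed. In Euclidean space, bounds on the descent of population energies come from McCann's displacement convexity [7], [8]. Versions of it for entropy on graphs include [9], [10].

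Our substitute for displacement convexity comes from Plünnecke's inequality for sumsets [11]. We use two arguments of Petridis: his induction over translates [12] and his partition by magnification ratios [13]. When the utility is Shannon entropy, the one-hop gain is the quantity through which Lau and Nair [14] characterize magnification ratios. Nair, Namayandeh and Zhu [15] prove entropic Plünnecke inequalities for optimized couplings. These two works are the closest to Theorem 3.6, and we make no claim of novelty for its entropy case.

### B. Contributions

All our guarantees concern identical payoffs that satisfy (A1) and (A2) below. We first characterize the networks on which $k$ hops never gain more than $k$ times what one hop gains. These include a class that we call Plünnecke networks, which contains all grids, tori and hypercubes.

For this class, we find the exact worst case performance of NRPM over $k$ rounds, and the asymptotically exact one for the differential equation of [1]. The limiting constant is $1/2$, below the usual greedy constant $1-1/e$. To our knowledge, these are the first bounds that compare NRPM with an optimal policy at a finite horizon. The matching examples use logarithmic payoff densities and high dimensional networks. We do not claim sharpness for quadratic payoffs or for grids.

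### C. Organization

Section II describes the model and the benchmarks. Section III relates the gain from many hops to the gain from one. Section IV treats NRPM in rounds and constructs the worst cases. Section V treats continuous time, and Section VI concludes. The lemmas are proved in the Appendix.

### D. Notation and Definitions

We write $[a]_+=\max\{a,0\}$, and $x[X]=\sum_{i\in X}x_i$ for a vector $x$ and a set of nodes $X$. Powers of vectors and inequalities between vectors are componentwise. The set of nodes within distance $k$ of $X$ is $N^k(X)$, and $N=N^1$. The function $X\mapsto|N^k(X)|$ is submodular. We let $K_t$ be a Poisson random variable of mean $t$, and $\pi_j(t)=\mathbb P(K_t=j)$. Logarithms are natural.

## II. Problem Setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected undirected graph, and let $\mathcal S$ be the probability simplex on $\mathcal V$. A state $x\in\mathcal S$ lists the fractions of the population in the nodes. Unless stated otherwise, we assume the following.

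- **(A1)** All nodes have the same cumulative payoff $p:[0,1]\to\mathbb R$, which is twice continuously differentiable and strictly concave.
- **(A2)** The payoff density $u=p'$ is concave in the logarithm of the load. That is, with $h=-u'$, the function $a\,h(a)$ is nondecreasing.

**Remark 2.1** *(Payoffs covered).* Assumption (A2) holds whenever $u$ is concave, and so for the quadratic payoffs used in the examples of [1]. It also holds for $u(a)=-\log(a+\alpha)$ with $\alpha>0$. •

The social utility is $U(x)=\sum_i[p(x_i)-p(0)]$. It is convenient to write $U=u(0)-E$ on $\mathcal S$, where

$$E(x)=\sum_i C(x_i),\qquad C(a)=\int_0^a(a-\lambda)h(\lambda)\,d\lambda. \tag{1}$$

A *$k$-hop plan* from $x$ to $y$ is a nonnegative matrix $d$ with row sums $x$ and column sums $y$, such that $d_{ij}=0$ for $j\notin N^k(\{i\})$. Let $\mathcal R_k(x)$ be the set of states reached from $x$ by such plans. The relation $y\in\mathcal R_k(x)$ is symmetric and jointly convex, and hop counts add under composition.

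Let $T_kx$ be the unique maximizer of $U$ on $\mathcal R_k(x)$, and put

$$U_k(x)=U(T_kx),\qquad \Gamma_k(x)=U_k(x)-U(x).$$

The map $T=T_1$ is the optimizer $\mathbf z^*$ of problem $\mathbf P_3$ in [1]. We study two versions of the dynamics.

- *NRPM in rounds.* The state after $t$ rounds is the iterate $T^tx$. A planner who looks ahead can reach exactly $\mathcal R_k(x)$ in $k$ rounds, so the benchmark is $\Gamma_k(x)$.

- *NRPM in continuous time.* This is the dynamics of [1],
$$\dot x=Tx-x. \tag{2}$$
A Lipschitz path $y(\cdot)$ in $\mathcal S$ is *admissible* if $\dot y+y\in\mathcal R_1(y)$ for almost every time. Thus the total outflow rate of each node is at most its population, as in (2). The benchmark $\Gamma^*_\tau(x)$ is the supremum of $U(y(\tau))-U(x)$ over admissible paths with $y(0)=x$.

## III. Diminishing Returns to Mobility

In this section, we determine when $\Gamma_k\le k\Gamma_1$. We begin with two descriptions of $T_k$ that hold on every network.

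### A. Structure of the Optimal Reallocation

Let $H_\lambda(x)=\sum_i[x_i-\lambda]_+$ be the mass in the strata above $\lambda$. By (1),

$$E(x)=\int_0^1H_\lambda(x)h(\lambda)\,d\lambda\qquad(x\in\mathcal S). \tag{3}$$

The first lemma collects standard properties of balanced allocations [4], [5], [16]. The lemmas of this section are proved in Appendix A.

**Lemma 3.1** *(Threshold description).* Assume only (A1).

(a) For every $\lambda>0$,
$$H_\lambda(T_kx)=\min_{y\in\mathcal R_k(x)}H_\lambda(y)=\max_{A\subseteq\mathcal V}\big(x[A]-\lambda|N^k(A)|\big).$$

(b) The state $T_kx$ does not depend on $p$, and it minimizes the largest coordinate over $\mathcal R_k(x)$.

(c) Extended to $\mathbb R_+^{\mathcal V}$ by positive homogeneity, $T_k$ is order preserving and nonexpansive in the $1$-norm. •

The second description assigns an amount of space $w_i$ to the agents who start in node $i$. Define

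$$\mathcal P_k=\{w\in\mathbb R_+^{\mathcal V}: w[X]\le|N^k(X)|\text{ for all }X\subseteq\mathcal V\}.$$

Extend $h$ continuously to $\mathbb R_+$ so that $a\,h(a)$ remains nondecreasing, and let $c(a)=C(a)/a$ for $a>0$. Then

$$a\,c'(a)=\frac1a\int_0^a\lambda h(\lambda)\,d\lambda$$

is nondecreasing, so $c(a)$ is convex in $\log a$. This is the dimension free form of McCann's condition [7].

**Lemma 3.2** *(Description by allocation of space).* For $x\in\mathcal S$,
$$E(T_kx)=\min_w\sum_{i\in\operatorname{supp}(x)}x_i\,c(x_i/w_i),$$
where $w$ ranges over the elements of $\mathcal P_k$ that are positive on $\operatorname{supp}(x)$. Some minimizer satisfies $w\ge x$. •

### B. Plünnecke Networks

**Definition 3.3** *(Plünnecke network).* For an integer $r\ge1$ and a real $\kappa\ge0$, a pair of node sets $Y_0\subseteq Y$ is *$(r,\kappa)$-flat* if
$$|N^r(Y)|-|N^r(Z)|\le\kappa\,|Y\setminus Z|\quad\text{whenever } Y_0\subseteq Z\subseteq Y.$$
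We call $\mathcal G$ a *Plünnecke network* if, for all $r$ and $\kappa$, the pair $(N^r(Y_0),N^r(Y))$ is $(r,\kappa)$-flat whenever $(Y_0,Y)$ is. •

Joining all nodes within distance $m$ in a Plünnecke network gives another one, which we call its $m$-th power.

Iterating the definition gives two growth bounds. If $(Y_0,Y)$ is $(r,\kappa)$-flat, then

$$|N^{jr}(Y)|-|N^{jr}(Y_0)|\le\kappa^j|Y\setminus Y_0|. \tag{4}$$

If moreover $Y_0=\varnothing$, then taking $Z=N^{(j-1)r}(Y)$ in the pair $(\varnothing,N^{jr}(Y))$ and using induction gives

$$|N^{(j+1)r}(Y)\setminus N^{jr}(Y)|\le\kappa^j|N^r(Y)\setminus Y|. \tag{5}$$

**Lemma 3.4** *(Grids and abelian Cayley graphs).* Every connected undirected Cayley graph of a finite abelian group is a Plünnecke network. So is every Cartesian product of paths. •

**Lemma 3.5** *(Weighted Plünnecke inequality).* In a Plünnecke network, for every $k\ge1$,
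$$w\in\mathcal P_k\ \Longrightarrow\ w^{1/k}\in\mathcal P_1. \tag{6}$$
•

We now show that (6) is exactly what the population model requires.

**Theorem 3.6** *(Diminishing returns to mobility).* Fix a network and $k\ge1$. The inequality
$$\Gamma_k(x)\le k\,\Gamma_1(x) \tag{7}$$
holds for all $x\in\mathcal S$ and all payoffs satisfying (A1) and (A2) if and only if (6) holds. In particular, it holds on every Plünnecke network.

*Proof.* Assume (6), and let $w$ be a minimizer in Lemma 3.2. Then $v=w^{1/k}\in\mathcal P_1$, and $x_i/v_i=x_i^{1-1/k}(x_i/w_i)^{1/k}$ on $\operatorname{supp}(x)$. Since $c$ is convex in the logarithm of its argument,

$$E(Tx)\le\sum_{i\in\operatorname{supp}(x)} x_i\,c(x_i/v_i)\le\Big(1-\frac1k\Big)E(x)+\frac1kE(T_kx).$$

This is (7).

Conversely, let $w\in\mathcal P_k$ and $v=w^{1/k}$, and suppose $v[X]>|N(X)|$. We may assume that $v>0$ on $X$. Let $x_i=v_i/v[X]$ on $X$ and $x_i=0$ elsewhere. For $u(a)=-\log(a+\alpha)$ we have

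$$c(a)=(1+\alpha/a)\log(1+a/\alpha)-1. \tag{8}$$

As $\alpha\to0$, $c(a)-c(a')\to\log(a/a')$ uniformly on compact subsets of $(0,\infty)^2$. Lemma 3.2 therefore gives

$$\liminf_{\alpha\to0}\Gamma_k(x)\ge k\sum_{i\in X}x_i\log v_i,\qquad \lim_{\alpha\to0}\Gamma_1(x)=\max_{v'\in\mathcal P_1,\ v'\ge x}\ \sum_{i\in X}x_i\log v'_i.$$

For each such $v'$, Jensen's inequality gives

$$\sum_{i\in X}x_i\log\frac{v_i'}{v_i}\le\log\frac{v'[X]}{v[X]}\le\log\frac{|N(X)|}{v[X]}<0.$$

Hence (7) fails for small $\alpha$. ∎

## IV. NRPM in Rounds

In this section, we derive the guarantee in discrete time and show that it is sharp.

**Theorem 4.1** *(Guarantee in rounds).* Let $\mathcal G$ be a Plünnecke network and assume (A1) and (A2). For all $x\in\mathcal S$ and integers $t,k\ge1$,
$$U(T^tx)-U(x)\ \ge\ \frac{t}{k+t-1}\,\Gamma_k(x). \tag{9}$$

*Proof.* Put $g_s=U_k(x)-U(T^sx)$. Reversing the first $s$ rounds shows that $T_kx\in\mathcal R_{k+s}(T^sx)$. By Theorem 3.6,

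$$g_s\le\Gamma_{k+s}(T^sx)\le(k+s)\,\Gamma_1(T^sx)=(k+s)(g_s-g_{s+1}).$$

Thus $(k+s)g_{s+1}\le(k+s-1)g_s$. It follows that $g_t\le\frac{k-1}{k+t-1}\,g_0$, which is (9). ∎

### A. Sharpness of the Guarantee

The proof allows every round to take the population one hop further from the target. We now build networks on which this happens. As in the standard bad example for greedy coverage, there are $k$ good moves, and a slightly better bait is offered in each round. The additional feature is that an agent profits from the bait only if it also shifts some of its coordinates to places that other moves could have used.

*Construction of the network.* Fix $k\ge2$, and let $n\to\infty$ through multiples of $k\,(2k)!$. Put

$$\ell=\lfloor\sqrt n\rfloor,\qquad n_t=\frac{n}{(k+t)(k+t-1)},\qquad b_t=n_t-n_{t+1}=\frac{2n_t}{k+t+1}.$$

Then $b_t\ge n_t/k$ for $t<k$, and

$$(k+t)b_t=n_t+n_{t+1},\qquad \sum_{s<t}n_s=\frac{t}{k+t-1}\,kn_0. \tag{10}$$

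The node set $\mathcal V$ is the direct sum of the following vector spaces over $\mathbb Z_2$. Here $0\le t<k$ and $1\le i\le k$.

- *Source blocks* $S_t$, of dimension $n_{t+1}$.
- *Plain blocks* $Q_{t,i}$, of dimension $b_t-n_t/k$, and $Q_{k,i}$, of dimension $n_k$.
- *Keyed blocks* $F_t$, consisting of all functions from $S_t$ to $W_{t,0}\oplus W_{t,1}\oplus\dots\oplus W_{t,k}$, where $\dim W_{t,0}=\ell$ and $\dim W_{t,i}=n_t/k$.

For $\sigma\in S_t$, let $F_{t,\sigma}\subseteq F_t$ consist of the functions that vanish off $\sigma$. It has dimension $n_t+\ell$.

Inside each $S_s$, choose disjoint coordinate subblocks $D_{t,s}$ of dimension $b_t$, for $s<t<k$. They fit, since their dimensions sum to $n_{s+1}-n_k$. By (10), the space

$$D_t=\bigoplus_{i=1}^kQ_{t,i}\ \oplus\ \bigoplus_{s<t}D_{t,s}$$

has dimension $n_{t+1}$. Fix a linear isomorphism $\theta_t:S_t\to D_t$.

The *good move* $B_i$ is the subspace spanned by $Q_{0,i},\dots,Q_{k,i}$ and by the $W_{t,i}$-valued functions in $F_t$, for all $t<k$. The *bait* $M_t$ is the set

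$$M_t=\bigcup_{\sigma\in S_t}\big(\sigma+\theta_t\sigma+F_{t,\sigma}\big).$$

Two distinct nodes are adjacent if their difference lies in some $B_i$ or $M_t$. These sets generate the plain blocks, the keyed blocks and, by induction on $t$, each $S_t$. So the network is a connected abelian Cayley graph.

For $0\le t\le k$, let $A_t$ be the set of nodes with the following properties.

1. For $t\le s<k$, the $F_s$ component vanishes at the point given by the $S_s$ component.
2. For $t\le s\le k$, all $Q_{s,i}$ components vanish.
3. For $s<t$, the $S_s$ component lies in $\bigoplus_{s<r<t}D_{r,s}$.

Let $\bar x^t$ be uniform on $A_t$. Let $\bar y^j$ be uniform on $A_0+B_1+\dots+B_j$, so that $\bar y^0=\bar x^0$. The next lemma is proved in Appendix B.

**Lemma 4.2** *(NRPM takes the bait).*

(a) $|A_{t+1}|=2^{n_t+\ell}|A_t|$ for $t<k$. Moreover, $\|T^t\bar x^0-\bar x^t\|_1\to0$ as $n\to\infty$, for $t\le k$.

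(b) For $1\le j\le k$, the support of $\bar y^j$ has size $2^{jn_0}|A_0|$, and $\bar y^j\in\mathcal R_1(\bar y^{j-1})$. •

**Theorem 4.3** *(Sharpness in rounds).* For $1\le t\le k$, the constant in (9) cannot be increased, even for Cayley graphs of the groups $\mathbb Z_2^d$ and payoff densities of the form $-\log(a+\alpha)$.

*Proof.* The case $k=1$ is immediate. For $k\ge2$, use the construction with $\alpha=2^{-kn_0}/|A_0|$, and put $\Lambda=kn_0\log2$. By (8), $|c(a)-\log(1+a/\alpha)|\le1$. Hence Lemma 4.2 and (10) give, for each fixed $\beta\in(0,1]$ and $0\le t,j\le k$,

$$E(\beta\bar x^t)=\beta\,\frac{k-1}{k+t-1}\,\Lambda+o(n),\qquad E(\bar y^j)=\Big(1-\frac jk\Big)\Lambda+o(n). \tag{11}$$

By Lemma 3.1(b), every coordinate of $T^t\bar x^0$ lies in $[0,1/|A_0|]$. On this interval $0\le C'\le\Lambda+1$, so Lemma 4.2(a) yields

$$\sum_i\big|C(\beta(T^t\bar x^0)_i)-C(\beta\bar x^t_i)\big|=o(n). \tag{12}$$

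Thus NRPM gains $\frac t{k+t-1}\Lambda+o(n)$ in $t$ rounds, while moving to $\bar y^k\in\mathcal R_k(\bar x^0)$ gains $\Lambda+o(n)$. Since $\Lambda$ is proportional to $n$, the claim follows. ∎

**Example 4.4** *(Each hypothesis is needed).* In each of the following cases, (9) fails with any positive constant.

- *Different payoffs.* Take the three node path of [1], with $u_1(a)=u_3(a)=-a$ and $u_2(a)=-a-5$. The state $x=(1,0,0)$ satisfies $Tx=x$ and $\Gamma_2(x)>0$.
- *Without (A2).* Use the network and the value of $\alpha$ from Theorem 4.3, with $k\ge2$ and $p(a)=\alpha(1-e^{-a/\alpha})$. The map $T$ is unchanged and $U$ is $1$-Lipschitz in the $1$-norm. Hence $U(T^k\bar x^0)\le\alpha|A_k|+o(1)\to0$, while $U(\bar y^k)=1-1/e$.
- *Trees.* Join the centers of two stars with $n$ nodes each. Let $u(a)=-a$, and let $x$ be uniform on one star. By Lemma 3.1(b), at most $1/n$ of the population leaves that star per round. So $E(T^tx)\ge(1-t/n)^2E(x)$ for $t\le n$. Since $\Gamma_3(x)=E(x)/2$, the ratio of the gains is at most $4t/n$. •

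## V. NRPM in Continuous Time

Along an admissible path, the number of revisions of an agent is Poisson, and hence unbounded. Discarding the agents who revise often would give an additive error, which can exceed the whole gain on a large network. The two lemmas below have multiplicative errors only. They are proved in Appendix C.

**Lemma 5.1** *(NRPM against a hop budget).* Let $\mathcal G$ be a Plünnecke network, and let $x(\cdot)$ solve (2). For $t\ge0$, $\omega>0$ and any integer $k\ge1$,
$$U(x(t))-U(x(0))\ \ge\ \Big(1-\frac t{\omega^2}\Big)\frac{t}{t+k+\omega+1}\,\Gamma_k(x(0)).$$
•

**Lemma 5.2** *(Optimal control against a hop budget).* Let $\mathcal G$ be a Plünnecke network, $m\ge1$ an integer and $L\ge2$. With $q_j=\mathbb P(K_\tau>(j-1)m)$, every $x\in\mathcal S$ satisfies
$$\Gamma_\tau^*(x)\ \le\ \Big(1+\frac{12}L+2\sum_{j\ge2}q_jL^{2j}\Big)\Gamma_m(x).$$
•

We can now state the main result. Define

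$$\rho(\tau)=\inf\frac{U(x(\tau))-U(x(0))}{\Gamma^*_\tau(x(0))}.$$

The infimum is over all Plünnecke networks, all payoffs satisfying (A1) and (A2), and all solutions of (2) in $\mathcal S$ with a positive denominator.

**Theorem 5.3** *(The price of myopia of NRPM).* We have $\rho(\tau)\ge1/170$ for all $\tau\ge1$, and
$$\rho(\tau)=\tfrac12+O(\tau^{-1/3})\qquad(\tau\to\infty).$$
The same holds if the infimum is restricted to abelian Cayley graphs.

*Proof.* For $m\ge\tau$, the Chernoff bound with parameter $\log(m/\tau)$ gives, for $j\ge2$,

$$q_j\le e^{-(j-1)I},\qquad I=m\log\frac m\tau-m+\tau\ge\frac{(m-\tau)^2}{2m}.$$

First let $\tau\ge1$, $m=\lceil6\tau\rceil$ and $L=2$. Then $I\ge6\log6-5>5.75$, and Lemma 5.2 gives $\Gamma^*_\tau\le8\Gamma_m$. By Lemma 5.1 with $k=m$ and $\omega=\sqrt{2\tau}$, NRPM gains at least $\Gamma_m/21$ by time $\tau$. This proves the first claim.

For large $\tau$, let $m=\lceil\tau+\tau^{2/3}\rceil$ and $L=\tau$. Then $I\ge\tau^{1/3}/4$, so $\Gamma^*_\tau\le(1+O(1/\tau))\Gamma_m$. Lemma 5.1 with $k=m$ and $\omega=\tau^{2/3}$ now gives $\rho(\tau)\ge\frac12-O(\tau^{-1/3})$.

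For the reverse inequality, fix $\tau\ge1$ and $k=\lceil\tau+\tau^{2/3}\rceil$. Use the instance of Theorem 4.3 with $x(0)=\bar x^0$. Every solution of (2) satisfies

$$x(s)=e^{-s}x(0)+\int_0^se^{-r}\,Tx(s-r)\,dr. \tag{13}$$

Since $T$ is homogeneous and order preserving, induction on $j$ gives $x(s)\ge\pi_j(s)T^j\bar x^0$ for all $j$ and $s$.

The sets $A_j'=A_j\setminus\bigcup_{r<j}A_r$, for $j\le k$, are disjoint. By Lemma 4.2(a), $|A_j'|/|A_j|\to1$ as $n\to\infty$. As $C$ is nonnegative and increasing, (11) and (12) give

$$E(x(\tau))\ge\sum_{j=0}^k\sum_{i\in A_j'}C\big(\pi_j(\tau)(T^j\bar x^0)_i\big)\ge\mathbb P(K_\tau\le k)\,\frac{k-1}{2k-1}\,\Lambda+o(n).$$

Next consider the path $y(s)=\mathbb E\,\bar y^{\min(K_s,k)}$. It satisfies $\dot y+y=\mathbb E\,\bar y^{\min(K_s+1,k)}$, so it is admissible by Lemma 4.2(b). By convexity of $E$ and (11), it gains at least $\Lambda\,\mathbb E\min(K_\tau,k)/k+o(n)$. Letting $n\to\infty$, we obtain

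$$\rho(\tau)\le\frac{1-\mathbb P(K_\tau\le k)\frac{k-1}{2k-1}}{\mathbb E\min(K_\tau,k)/k}.$$

Since $K_\tau$ has variance $\tau$, we have $\mathbb P(K_\tau>k)\le\tau^{-1/3}$ and $\mathbb E\min(K_\tau,k)\ge\tau-\sqrt\tau$. The right side is therefore at most $\frac12+O(\tau^{-1/3})$. ∎

## VI. Conclusion

We compared NRPM with a planner who has the same mobility constraints but looks ahead. For identical payoffs satisfying (A1) and (A2) on Plünnecke networks, the worst ratio of their gains is $k/(2k-1)$ over $k$ rounds. In continuous time it tends to $1/2$ as the horizon grows.

The sharp constants for quadratic payoffs and for grids of a fixed dimension remain open. It would also be useful to find classes of node dependent payoffs for which (7) holds, since Theorem 4.1 needs only that inequality.

## Appendix

### A. Proofs of Results on Diminishing Returns

*1) Proof of Lemma 3.1.* For $y\in\mathcal R_k(x)$ and any set $A$,

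$$H_\lambda(y)\ge y[N^k(A)]-\lambda|N^k(A)|\ge x[A]-\lambda|N^k(A)|=:f_x(A). \tag{14}$$

Let $z=T_kx$, $X=\{j:z_j>\lambda\}$ and $A=\{i:N^k(\{i\})\subseteq X\}$. In an optimal plan, no node $i\notin A$ sends mass to $X$. Otherwise, diverting a little of that mass to $N^k(\{i\})\setminus X$ would increase $U$. Hence $z[X]=x[A]$, and $H_\lambda(z)=x[A]-\lambda|X|\le f_x(A)$. Together with (14), this proves (a).

By (3), $z$ is then optimal for every payoff. Taking $\lambda=\max_jy_j$ in (a) gives $\max_jz_j\le\max_jy_j$. This proves (b).

By scaling, (a) holds on $\mathbb R_+^{\mathcal V}$. For any maximizer $A$ of $f_x$, equality holds in (14) with $y=z$. This forces

$$\{j:z_j>\lambda\}\subseteq N^k(A)\subseteq\{j:z_j\ge\lambda\}.$$

Let $x\le x'$, and let $A'$ maximize $f_{x'}$. Since $f_{x'}$ is supermodular,

$$f_{x'}(A\cup A')-f_{x'}(A')\ge f_{x'}(A)-f_{x'}(A\cap A')\ge f_x(A)-f_x(A\cap A')\ge0.$$

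So $A\cup A'$ also maximizes $f_{x'}$, and $(T_kx)_j>\lambda$ implies $(T_kx')_j\ge\lambda$. As $\lambda$ is arbitrary, $T_kx\le T_kx'$.

Finally, for arbitrary $x$ and $x'$, let $x''$ be their componentwise maximum. As in [16], preservation of order and mass gives

$$\sum_j[(T_kx-T_kx')_j]_+\le\sum_j(T_kx''-T_kx')_j=\sum_j[x_j-x'_j]_+.$$

Exchanging $x$ and $x'$ and adding proves (c). ∎

*2) Proof of Lemma 3.2.* Let $d$ be a $k$-hop plan from $x$ to $y$, and put $w_i=\sum_{j:y_j>0}d_{ij}/y_j$. Then $w\ge x$ and $w\in\mathcal P_k$. For $x_i>0$, Jensen's inequality gives

$$\sum_{j:y_j>0}\frac{d_{ij}}{y_j}\,C(y_j)\ge w_i\,C(x_i/w_i)=x_i\,c(x_i/w_i).$$

The left sides sum to $E(y)$.

Conversely, let $w\in\mathcal P_k$ be positive on $\operatorname{supp}(x)$. By the max-flow min-cut theorem, there is a nonnegative matrix $\mu$, supported on pairs within distance $k$, with row sums $w$ and column sums at most $1$. Put $d_{ij}=\mu_{ij}x_i/w_i$ for $i\in\operatorname{supp}(x)$, and $d_{ij}=0$ otherwise. This is a $k$-hop plan from $x$ to some $y$. As $C$ is convex and $C(0)=0$,

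$$C(y_j)\le\sum_{i\in\operatorname{supp}(x)}\mu_{ij}\,C(x_i/w_i).$$

Summing over $j$ gives the other inequality. ∎

*3) Proof of Lemma 3.4.* For Cayley graphs we follow the induction of [12]. Let $B$ be the ball of radius $r$ around $0$, so that $N^r(X)=X+B$. Suppose $(Y_0,Y)$ is $(r,\kappa)$-flat, and let $Y_0+B\subseteq Z\subseteq Y+B$.

Enlarge $Z$ to $Y+B$ by adding the translates $Y+b$, $b\in B$, one at a time. Consider the step that adds $Y+b$ to the current set $Z'$. The set $Y'=\{\xi\in Y:\xi+b\in Z'\}$ contains $Y_0$, and $Z'$ gains exactly $|Y\setminus Y'|$ elements. The set $Z'+B$ already contains $Y'+b+B$, so it gains at most

$$|Y+B|-|Y'+B|\le\kappa|Y\setminus Y'|$$

elements. Summing over the steps gives $|Y+B+B|-|Z+B|\le\kappa|(Y+B)\setminus Z|$, as required.

Now consider a grid with side lengths $m_1,\dots,m_d\ge2$. It is the quotient of the torus $\prod_l\mathbb Z_{2m_l}$ by the coordinate reflections $a\mapsto-1-a$. Taking preimages commutes with $N$ and multiplies cardinalities by $2^d$.

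A pair $(Y_0,Y)$ is flat exactly when $Y$ minimizes $|N^r(Z)|-\kappa|Z|$ over $Y_0\subseteq Z\subseteq Y$. For the lifted pair, submodularity shows that the union of all minimizers is a minimizer. This union is invariant under the reflections, so it is a preimage. Hence a pair in the grid is flat if and only if its lift is flat. The result for the grid now follows from that for the torus. ∎

*4) Proof of Lemma 3.5.* Let $v=w^{1/k}$. Suppose $v\notin\mathcal P_1$, and let $X$ be an inclusion-minimal set with $v[X]>|N(X)|$.

We partition $X$ as in [13, Lemma 2.4]. Start from $X_0=\varnothing$, and let $X_l$ minimize

$$\frac{|N(Y)|-|N(X_{l-1})|}{|Y\setminus X_{l-1}|}\quad\text{over } X_{l-1}\subsetneq Y\subseteq X.$$

Call the minimum $\kappa_l$, and stop when $X_l=X$. Each pair $(X_{l-1},X_l)$ is $(1,\kappa_l)$-flat. Also $1\le\kappa_1\le\kappa_2\le\cdots$, because $X_{l+1}$ is a candidate at step $l$.

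Put $f_i=\kappa_l$ for $i\in X_l\setminus X_{l-1}$. Summing (4) over these pairs gives $|N^k(X)|\le\sum_{i\in X}f_i^k$. For each $X_l\ne X$, minimality of $X$ gives

$$f[X\setminus X_l]=|N(X)|-|N(X_l)|<v[X\setminus X_l].$$

The function $f^{k-1}$ is a nonnegative combination of the indicators of the sets $X\setminus X_l$, with a positive coefficient for $l=0$. Therefore $\sum_{i\in X}f_i^{k-1}(v_i-f_i)>0$. By convexity of $a\mapsto a^k$,

$$w[X]\ge\sum_{i\in X}f_i^k+k\sum_{i\in X}f_i^{k-1}(v_i-f_i)>|N^k(X)|.$$

This contradicts $w\in\mathcal P_k$. ∎

### B. Proof of Lemma 4.2

Fix $t<k$. Every $\xi\in A_t$ has zero $D_t$ component. Let $\sigma$ be its $S_t$ component, and consider the map

$$(\xi,f)\ \mapsto\ \xi+\sigma+\theta_t\sigma+f,\qquad f\in F_{t,\sigma}.$$

It clears $S_t$, writes $\theta_t\sigma$ into $D_t$, and fills the one entry of the $F_t$ component that was forced to vanish. Its values lie in $A_{t+1}$.

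Each element of $A_{t+1}$ has exactly one preimage: its $D_t$ component determines $\sigma$, and its $F_t$ entry at $\sigma$ determines $f$. Thus $|A_{t+1}|=2^{n_t+\ell}|A_t|$. Choosing $f$ uniformly shows that $\bar x^{t+1}\in\mathcal R_1(\bar x^t)$.

We next count the other neighbors of $A_t$.

- *Good moves.* Adding $B_i$ frees $b_s$ coordinates for each $t\le s<k$, and the $n_k$ coordinates of $Q_{k,i}$. So $|A_t+B_i|=2^{n_t}|A_t|$.

- *Baits $M_s$ with $s<t$.* The set $A_t$ is invariant under $F_s$ and $D_s$. Hence $A_t+M_s\subseteq A_t+S_s$. Adding $S_s$ frees $n_{s+1}-\sum_{s<r<t}b_r=n_t$ coordinates, so this set has size $2^{n_t}|A_t|$.

- *Baits $M_s$ with $s\ge t$.* Consider $\xi+\sigma+\theta_s\sigma+f$, with $\xi\in A_t$ and $f\in F_{s,\sigma}$. If $\sigma$ is not the $S_s$ component of $\xi$, then $\xi+f\in A_t$. There are at most $2^{n_{s+1}}|A_t|$ such sums. If $\sigma$ is that component, there are at most $2^{n_s+\ell}|A_t|$ sums. For $s=t$ these form $A_{t+1}$, while for $s>t$ we have $n_s+\ell\le n_t$ once $n$ is large.

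So $N(A_t)\setminus A_{t+1}$ is covered by at most $3k$ sets, each of size at most $2^{n_t}|A_t|=2^{-\ell}|A_{t+1}|$.

The state $T\bar x^t$ is supported in $N(A_t)$. By Lemma 3.1(b), its coordinates are at most $1/|A_{t+1}|$. Therefore

$$\|T\bar x^t-\bar x^{t+1}\|_1\le6k\,2^{-\ell}.$$

Since $T$ is nonexpansive, $\|T^t\bar x^0-\bar x^t\|_1\le6kt\,2^{-\ell}$ for $t\le k$. This proves (a).

For (b), fix all source components, which the good moves leave unchanged. The corresponding fiber of $A_0+B_1+\dots+B_{j-1}$ is an affine subspace. Adding $B_j$ raises its dimension by $n_0$, whichever fiber is chosen. So adding an independent uniform element of $B_j$ carries $\bar y^{j-1}$ to $\bar y^j$. ∎

### C. Proofs of Results in Continuous Time

*1) Proof of Lemma 5.1.* By concavity of $U$,

$$\tfrac{d}{ds}U(x(s))=\nabla U(x(s))^{\mathsf T}\big(Tx(s)-x(s)\big)\ge\Gamma_1(x(s))\ge0. \tag{15}$$

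Each $U_m$ is concave, because the relation $y\in\mathcal R_m(x)$ is jointly convex. Also $U_m(Tx)\ge U_{m-1}(x)$ for $m\ge1$, because $x\in\mathcal R_1(Tx)$. Applying Jensen's inequality to (13) gives

$$U_m(x(s))\ge e^{-s}U_m(x(0))+\int_0^se^{-r}U_{m-1}(x(s-r))\,dr.$$

It follows by induction on $m$ that

$$U_m(x(s))\ge\mathbb E\,U_{[m-K_s]_+}(x(0)). \tag{16}$$

Indeed, the case $m=0$ follows from (15). Conditioning on the first jump of a Poisson process shows that the right side of (16) satisfies the preceding recursion with equality.

For $s\le t$, take $m=k+\lceil s+\omega\rceil$ and put

$$\psi(s)=\Big(1-\frac t{\omega^2}\Big)\Gamma_k(x(0))-\big[U(x(s))-U(x(0))\big].$$

Chebyshev's inequality gives $\mathbb P(m-K_s\ge k)\ge1-t/\omega^2$. Since $U_j$ is nondecreasing in $j$, (16) implies $\Gamma_m(x(s))\ge\psi(s)$. By (15) and Theorem 3.6,

$$-\psi'(s)\ge\frac{[\psi(s)]_+}{m}\ge\frac{\psi(s)}{s+k+\omega+1}.$$

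So $(s+k+\omega+1)\psi(s)$ is nonincreasing. Comparing $s=0$ with $s=t$ proves the lemma. ∎

*2) Proof of Lemma 5.2.* Let $y(\cdot)$ be admissible with $y(0)=x$. For each threshold $\lambda$, we bound $H_\lambda(y(\tau))$ from below using a set from which little mass can escape.

**Step 1: Escape from a set.** For $\Omega\subseteq\mathcal V$, let $\Omega^{(r)}=\{i:N^r(\{i\})\subseteq\Omega\}$. Since $N(\Omega^{(r+1)})\subseteq\Omega^{(r)}$, admissibility gives

$$\tfrac d{ds}\,y[\Omega^{(r)}]\ge y[\Omega^{(r+1)}]-y[\Omega^{(r)}].$$

Multiplying by $e^s$ and integrating repeatedly, we obtain

$$y(\tau)[\Omega]\ge\sum_{r\ge0}\pi_r(\tau)\,x[\Omega^{(r)}]. \tag{17}$$

**Step 2: Threshold gains.** Put $\gamma_r(\lambda)=H_\lambda(x)-H_\lambda(T_rx)$. By Lemma 3.1(a),

$$\gamma_r(\lambda)=\min_A\Big\{\sum_{i\notin A}[x_i-\lambda]_++\sum_{i\in A}[\lambda-x_i]_++\lambda|N^r(A)\setminus A|\Big\}. \tag{18}$$

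Fix $\lambda>0$ and write $\tilde N=N^m$. Let $A$ attain $g:=\gamma_m(\lambda)$ in (18). For $j\ge2$, put $\lambda_j=L^j\lambda$, and let $A_j$ attain $g_j:=\gamma_{jm}(\lambda_j)$.

**Step 3: Choice of the set.** Let $W=\mathcal V\setminus\tilde N(A)$. Then $\tilde N(W)\setminus W\subseteq\tilde N(A)\setminus A$, and the latter set has size at most $g/\lambda$.

Let $W'$ minimize $|\tilde N(Y)|-L|Y|$ over $Y\subseteq W$. Comparison with $Y=W$ gives

$$|\tilde N(W')\setminus W'|+(L-1)|W\setminus W'|\le g/\lambda. \tag{19}$$

Comparison with subsets of $W'$ shows that $(\varnothing,W')$ is $(m,L)$-flat. By (5), (19) and $L\ge2$,

$$|\tilde N^j(W')\setminus W'|\le L^jg/\lambda. \tag{20}$$

We choose

$$\Omega=(\mathcal V\setminus W')\cup\bigcup_{j\ge2}\tilde N^j(A_j).$$

**Step 4: Size of the set.** The set $\tilde N^j(A_j)\setminus A$ is covered by $\tilde N^j(A_j)\setminus A_j$ and $A_j\setminus A$. Every node satisfies $[\lambda_j-x_i]_++[x_i-\lambda]_+\ge\lambda_j-\lambda$. Using this on $A_j\setminus A$, we get from (18)

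$$(\lambda_j-\lambda)\,|\tilde N^j(A_j)\setminus A|\le g+g_j.$$

Together with (19), this yields

$$\lambda|\Omega|\le\lambda|\tilde N(A)|+\frac g{L-1}+\sum_{j\ge2}\frac{g+g_j}{L^j-1}. \tag{21}$$

**Step 5: Mass retained by the set.** We have $A\subseteq\Omega^{(m)}$. For $j\ge2$, we have $A\setminus Z_j\subseteq\Omega^{(jm)}$, where

$$Z_j=\big(A\cap\tilde N^j(W')\big)\setminus A_j.$$

The set $Z_j$ is disjoint from $W'$ and from $A_j$. Hence (18) and (20) give

$$x[Z_j]\le\lambda_j|Z_j|+\sum_{i\notin A_j}[x_i-\lambda_j]_+\le L^{2j}g+g_j.$$

By (17),

$$y(\tau)[\Omega]\ge x[A]-\sum_{j\ge2}q_j(L^{2j}g+g_j). \tag{22}$$

**Step 6: Integration.** Note that $H_\lambda(y(\tau))\ge y(\tau)[\Omega]-\lambda|\Omega|$, and that $H_\lambda(x)-x[A]+\lambda|\tilde N(A)|=g$. So (21) and (22) give

$$H_\lambda(x)-H_\lambda(y(\tau))\le g+\frac g{L-1}+\sum_{j\ge2}\Big[\frac{g+g_j}{L^j-1}+q_j(L^{2j}g+g_j)\Big].$$

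We integrate this against $h(\lambda)\,d\lambda$ over $(0,1)$. By (3), the left side becomes $U(y(\tau))-U(x)$, and $g$ integrates to $\Gamma_m(x)$.

Assumption (A2) gives $L^{-j}h(L^{-j}a)\le h(a)$ for $a>0$, and $\gamma_{jm}$ vanishes on $[1,\infty)$. Hence

$$\int_0^1\gamma_{jm}(L^j\lambda)\,h(\lambda)\,d\lambda\le\Gamma_{jm}(x)\le j\,\Gamma_m(x).$$

The last step is Theorem 3.6 for the $m$-th power of $\mathcal G$. Finally, $j\le L^{2j}$ and

$$\frac1{L-1}+\sum_{j\ge2}\frac{j+1}{L^j-1}\le\sum_{j\ge1}\frac{2(j+1)}{L^j}\le\frac{12}L.$$

Taking the supremum over admissible paths completes the proof. ∎
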